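# Dynamic transfer learning on recurring tasks: the minimax error and the price of an unknown schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic transfer learning carries a classifier from one labeled task through $N$ unlabeled tasks. When tasks recur, transfer between distant time stamps could stop errors from accumulating, but unlabeled data do not reveal which tasks are true repetitions. We determine what recurrence is worth. Suppose that each gradual shift preserves labels and moves examples by less than the margin, that the tasks form $M$ unknown groups of mutually close tasks, and that $K$ Lipschitz models from a class of VC dimension $d$ suffice to fit every task with margin error $\alpha$. With $m$ examples per task, a generally inefficient estimator has error
$$\tilde O\big(P\alpha+(P+Kd)/m\big),\qquad P=\min\{N,MK\}.$$
It also tolerates arbitrary sudden shifts on a minority of every time window. We prove a lower bound that matches up to logarithms for linear classifiers in $\ell_1$ geometry, when $K\le M\le N$, $K$ exceeds a constant, and $d\gtrsim\log K$. A learner that is told the groups pays $M$ in place of $MK$, so not knowing the schedule can square the cost of transfer. For bounded Euclidean data with a larger margin and no sudden shifts, we also give a polynomial-time scheduler. Its error bound is exponential in $M$ but logarithmic in $N$.

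**Keywords:** transfer learning, distribution shift, task scheduler, recurring tasks, minimax error

## 1. Introduction

A deployed classifier often meets a changing distribution without receiving new labels. Gradual self-training (Kumar et al., 2020) passes pseudo-labels from each time stamp to the next. Its distribution-free guarantees deteriorate with the number of time stamps, either exponentially or in proportion to the total distance traveled (Wang et al., 2022). They eventually say nothing, even if the environment merely cycles through a few conditions.

Wu and He (2022) proposed to transfer across arbitrary *meta-pairs* of time stamps, and to select these pairs from unlabeled data. A good schedule can skip a damaged task, and it can replace a long history by a short chain of related tasks. Their proposal raises two questions. Can scheduling stop error from accumulating? Can the best schedule be learned without labels?

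The obstacle is that a repeated input distribution need not be a repeated task. If two symmetric classes rotate by $180^\circ$, the inputs return to where they started and every label is reversed. A scheduler that trusts the resemblance fails at once. A scheduler that ignores it gains nothing from real repetitions.

We answer both questions in the margin setting. Two numbers describe recurrence: the number $M$ of groups of close tasks, and the number $K$ of models needed to fit them. Our contributions are the following.

- **Recurrence stops error accumulation.** Under Definition 3.1, explaining the history with the fewest distinct models gives error $\tilde O(MK\alpha+K(M+d)/m)$. The horizon enters only logarithmically. The estimator knows neither the groups nor the times of the transient sudden shifts (Theorem 4.1).
- **The product $MK$ is necessary.** We prove a matching lower bound, up to logarithms, for linear classifiers in $\ell_1$ geometry with $d\gtrsim\log K$ and $K$ above a constant. Its $MK$ term also holds in Euclidean geometry. That term persists even when some schedule reaches the target in 16 transfers, so no scheduler can match the best schedule in general (Theorem 4.2).
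- **A progressive scheduler removes the horizon in polynomial time**, apart from a logarithm. This result concerns Euclidean linear classifiers without sudden shifts, and its bound is exponential in $M$ (Theorem 5.1).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the bounds, Section 5 gives the efficient scheduler, and Section 6 concludes. All proofs are in the Supplementary material.

## 2. Related work

### 2.1. Dynamic transfer learning

Kumar et al. (2020) introduced the combination of a margin with small class-conditional $\infty$-Wasserstein shifts. They proved an $e^{O(N)}$ bound on error amplification. Wang et al. (2022), He et al. (2023) and Huang et al. (2026) give bounds that sum distribution distances along a path. Saberi et al. (2024) obtain bounded error propagation when the tasks lie in a known family satisfying a compatibility condition, such as suitable Gaussian mixtures. We assume no such family and no expansion property.

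Chen and Chao (2021) infer an order for unindexed data. Wu and He (2022) weight all meta-pairs by an empirical discrepancy. To our knowledge, the minimax cost of not knowing the schedule has not been determined.

### 2.2. Recurrence and model reuse

Reusing a few models is the subject of long-term memory in online learning (Bousquet and Warmuth, 2002; Herbster et al., 2020; Assos et al., 2026). Those learners receive feedback in every round, whereas ours sees labels only at the source.

Our estimator combines Occam's razor (Blumer et al., 1987) with unlabeled compatibility constraints (Balcan and Blum, 2010). Its analysis removes loops from a product of state spaces, as in automata theory (Rabin and Scott, 1959). The lower bound uses the classical dyadic odometer, parity sharing against probing (Ishai et al., 2003), and the methods of Le Cam and Assouad (Yu, 1997). Its main new step is to divide the bits of an error counter between two indistinguishable task sequences.

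## 3. Preliminaries

### 3.1. Notation

Let $\mathcal X$ be a Polish metric space, and let $\mathcal F$ be a class of 1-Lipschitz functions $\mathcal X\to\mathbb R$, called *models*. For each real $s$, assume that the set classes $\{f>s\}_{f\in\mathcal F}$ and $\{f<s\}_{f\in\mathcal F}$ have VC dimension at most $d\ge1$. This holds for linear functions of dual norm at most one on a normed space $\mathbb R^d$. We make the usual measurability assumptions and put $\operatorname{sign}(0)=-1$.

A task $\mathcal D_j$ is a distribution on $\mathcal X\times\{\pm1\}$. Fix $\rho>0$. The error and the margin error of $f$ are
$$\epsilon_j(f)=\mathcal D_j(\operatorname{sign}f(x)\ne y),\qquad \bar\epsilon_j(f)=\mathcal D_j(yf(x)\le\rho).$$
Clearly $\epsilon_j(f)\le\bar\epsilon_j(f)$.

Two tasks are *close* if they have a coupling in which, almost surely, the labels agree and the inputs are within distance $\rho$. This is the coupling form of the shift condition of Kumar et al. (2020).

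We write $\hat{\mathcal D}_j$ for the empirical distribution at time $j$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(2mN/\delta)$, where $\delta$ is the failure probability.

### 3.2. Problem definition

The learner receives $m$ labeled examples from $\mathcal D_0$ and $m$ unlabeled examples from each of $\mathcal D_1,\dots,\mathcal D_N$, all independent. It must classify $\mathcal D_N$.

Fix an integer window length $W\ge1$. A set $I\subseteq\{0,\dots,N\}$ is *dense* if it contains $0$, $N$, and more than half of every $W$ consecutive time stamps.

**Definition 3.1.** *(Recurring Tasks) A task sequence is $(M,K,\alpha)$-recurring if there is a dense set $I$ of regular time stamps such that:*

1. *tasks at times $i,j\in I$ are close whenever $|i-j|\le W$;*
2. *$I$ can be partitioned into at most $M$ groups, within each of which all tasks are close;*
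3. *some set of at most $K$ models contains, for every $j\in I$, a model $f$ with $\bar\epsilon_j(f)\le\alpha$.*

The set $I$, the groups and the models are unknown. Tasks outside $I$ are arbitrary, and represent transient sudden shifts such as attacks or failures. When $W=1$ there are none.

Some restriction on sudden shifts is unavoidable. The uniform distribution on $\{(x,1),(-x,-1)\}$ could jump to its label reversal without any change in the unlabeled data.

If every regular task has a model with $\mathcal D_j(yf\le2\rho)\le\alpha$, then one model serves each group, and we may take $K\le M$. If the tasks come from a family indexed by $\theta\in[0,1]^k$, and changing $\theta$ to $\theta'$ moves labeled examples by at most $L\|\theta-\theta'\|_\infty$, then $M\le\lceil L/\rho\rceil^k$ for every horizon.

## 4. Theoretical analysis

### 4.1. Generalization error bound

For two models, define the label-free event
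$$B(f,g)=\{x:\ |g(x)|\le\rho\ \text{ or }\ \operatorname{sign}f(x)\ne\operatorname{sign}g(x)\}.$$
An *assignment* consists of a dense set $I'$ and models $(f_j)_{j\in I'}$. It is *$\tau$-consistent* if
$$\hat{\mathcal D}_0(yf_0\le\rho)\le\tau,\qquad \hat{\mathcal D}_j\big(B(f_i,f_j)\big)\le\tau\quad\text{for all } i,j\in I',\ 0<j-i\le W. \tag{1}$$

The **Occam estimator** sets
$$\tau=4\alpha+\frac{\ln(2(N+1)^2/\delta)}{m},$$
selects a $\tau$-consistent assignment with the fewest distinct models, and returns its last model $\hat f$. If there is no such assignment, it returns an arbitrary model. It does not use $M$ or $K$.

**Theorem 4.1.** *(Generalization Error Bound) Let the tasks be $(M,K,\alpha)$-recurring, and put $P=\min\{N,MK\}$. With probability at least $1-\delta$,*
$$\epsilon_N(\hat f)\le C\left(P\alpha+\frac{(P+Kd)\ln(2mN/\delta)}{m}\right).$$

For $\alpha=0$, a sample of size $\tilde O(K(M+d)/\varepsilon)$ per task therefore gives error $\varepsilon$. The dimension is paid for once per model. Each combination of a group and a model costs a further logarithm.

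The estimator never identifies the groups. Reusing a model within a group creates a valid shortcut, whether or not the learner can recognize it.

### 4.2. Minimax lower bound

Take $W=1$ and $\mathcal X=\mathbb R^d$ with the $\ell_1$ norm, and let $\mathcal F=\{\langle\theta,\cdot\rangle:\|\theta\|_\infty\le1\}$. Define
$$\mathfrak R=\inf_{\hat h}\ \sup\ \mathbb E\,\epsilon_N(\hat h),$$
where the supremum is over $(M,K,\alpha)$-recurring sequences. The learner may be randomized, may output any classifier, and knows all the parameters.

**Theorem 4.2.** *(Minimax Lower Bound) There is an absolute constant $K_0$ such that the following holds. Let $K_0\le K\le M\le N$ and $d\ge4\log_2K+6$, and put*
$$P_-=\min\left\{\frac N{\log N},\ \frac{MK}{\log^2K}\right\}.$$

*(a) For all $m\ge1$ and $\alpha\in[0,1]$,*
$$\mathfrak R\ge c\min\left\{1,\ P_-\Big(\alpha+\frac1m\Big)+\frac{Kd}{m\log K}\right\}.$$

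*(b) The bound $c\min\{1,P_-(\alpha+1/m)\}$ holds even if the learner is promised that a chain of 16 close meta-pairs leads from the source to the target.*

*(c) For the Euclidean norm and $\|\theta\|_2\le1$, the minimax error is at least $c\min\{1,P_-(\alpha+1/m)/\log^{3/2}K\}$.*

In the setting of part (a), the two theorems give
$$\boxed{\ \mathfrak R=\tilde\Theta\left(\min\left\{1,\ \min\{N,MK\}\Big(\alpha+\frac1m\Big)+\frac{Kd}m\right\}\right).\ }$$
The same rate holds in Euclidean geometry when $Kd\le\min\{N,MK\}$.

The product has a concrete source. We construct two task sequences whose labels disagree on a slowly growing mass, and store that mass as a binary counter. The labels of one sequence record the low bits, and those of the other record the high bits. Each sequence visits few states, while the pair visits many.

### 4.3. Connection to existing bounds

The next corollary identifies what knowledge of the schedule provides.

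**Corollary 4.3.** *(The Value of a Schedule) Each bound below holds with probability at least $1-\delta$.*

*(a) For a recurring sequence, a learner that is told the regular time stamps and their groups can attain error $\tilde O(M\alpha+(M+Kd)/m)$.*

*(b) A learner that is told a chain of $D$ close meta-pairs of regular tasks, leading from the source to the target, can attain error $\tilde O(D(\alpha+d/m))$.*

*(c) Suppose instead that one model has margin error at most $\alpha$ on all tasks. The tasks may come in any order, with arbitrary jumps. If some chain of $D$ close meta-pairs joins the source to the target, the Occam estimator with $W=1$ has error $\tilde O(D\alpha+(D+d)/m)$ without being told the chain.*

Take $\alpha=0$, $K=M$, $N=M^2$ and $d=\lceil4\log_2M\rceil+6$. A small constant error is attainable with $\tilde O(M)$ examples per task when the groups are known. It requires $\tilde\Theta(M^2)$ examples per task when they are unknown. On the instances of Theorem 4.2(b), knowing the short chain reduces the requirement to polylogarithmic.

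The part of the lower bound involving $\alpha$ uses identical input distributions at every time stamp. It therefore also applies to schedulers with exact knowledge of every discrepancy between input distributions.

- The bounds of Wu and He (2022) contain $\lambda=\min_h\sum_j\epsilon_j(h)$, and are informative when one classifier fits all tasks. Corollary 4.3(c) shows that, with a margin, knowing the schedule is unnecessary in that regime. Theorem 4.1 also covers label-reversing rotations, for which $\lambda\ge1$.
- Kumar et al. (2020) assume weight norm at most $R<1/\rho$ and ramp loss at most $\alpha^*$. This implies our margin condition with $\alpha=\alpha^*/(1-\rho R)$. Their factor $e^{O(N)}$ becomes $\min\{N,MK\}$, although our complexity term uses VC dimension where theirs uses norms.
- The bound of Wang et al. (2022) contains the total path length and $N/\sqrt m$. Both grow without limit on a periodic sequence, while $M$ and $K$ remain fixed.

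## 5. Methodology

The Occam estimator solves a global nonconvex problem. We now describe a progressive scheduler that uses only graph search and convex optimization.

Let $W=1$, let the inputs lie in the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal F=\{\langle\theta,\cdot\rangle:\|\theta\|_2\le1\}$. Put $\zeta=Cd\ln(2mN/\delta)/m$ for a sufficiently large $C$. The scheduler knows $M$, and maintains a dictionary $\mathcal G$ of models and a tolerance $\tau$.

**Algorithm 1. Progressive scheduling with model reuse.**

Set $\tau=7(\alpha+\zeta)$, and run *Rebuild* on the source sample with its true labels. Let $f_0$ be the resulting model. For $j=1,\dots,N$:

1. Search for a $\tau$-consistent assignment $f_0,\dots,f_j\in\mathcal G$. This is a reachability problem in a layered graph.
2. If there is none, use the preceding assignment to pseudo-label the data. Label sample $t<j$ by $\operatorname{sign}f_t$, and sample $j$ by $\operatorname{sign}f_{j-1}$. Run *Rebuild* and search once more. Stop if this search also fails.
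3. Output $f_j$.

*Rebuild*, given labels $\tilde y$ on the samples seen so far:

1. Put $b=8M^2\tau$ and empty $\mathcal G$.
2. Process the samples in order. Say that $g$ *passes* at time $t$ if $\hat{\mathcal D}_t(\tilde yg\le2\rho)\le145b/\rho$. If no member of $\mathcal G$ passes, add a model that minimizes the average of $(4\rho-\tilde yg(x))_+$ on that sample to within $b$.
3. Set $\tau\leftarrow3100b/\rho$.

**Theorem 5.1.** *(Efficient Scheduling) In this setting, let $\rho\le1/4$ and assume conditions 1 and 2 of Definition 3.1. Suppose that every task has a model with $\mathcal D_j(yf\le4\rho)\le\alpha$. Algorithm 1 runs in time polynomial in $N,m,d$. With probability at least $1-\delta$, its output at every time $j$ has error at most*
$$(CM^2/\rho)^{M+1}(\alpha+\zeta).$$

The error is amplified only when the dictionary is rebuilt, which happens at most once per group.

## 6. Conclusion

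Under a margin and gradual shifts, recurrence allows a classifier to be maintained without new labels, at a cost only logarithmic in the horizon. In the linear settings of Theorem 4.2, the governing quantity is the number of task groups times the number of models. The length of the best schedule does not determine what a learner can achieve. We do not attain the minimax rate in polynomial time, and we do not settle the Euclidean rate when the term $Kd/m$ dominates.

## Supplementary material

### A. Proof of the upper bounds

Closeness and the Lipschitz property give, for close tasks $\mathcal D_i,\mathcal D_j$ and every real $s$,
$$\mathcal D_j(yf\le s)\le\mathcal D_i(yf\le s+\rho). \tag{2}$$

**Lemma A.1.** *If $\mathcal D_i$ and $\mathcal D_j$ are close, then*
$$\bar\epsilon_j(g)\le\bar\epsilon_i(f)+\mathcal D_j(B(f,g)),\qquad \mathcal D_j(B(f,g))\le\bar\epsilon_i(f)+\bar\epsilon_j(g).$$

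*Proof.* By (2), $\mathcal D_j(yf\le0)\le\bar\epsilon_i(f)$. On the event $yf>0$, the conditions $yg>\rho$ and $x\notin B(f,g)$ are equivalent. ∎

The next lemma is a standard shifted symmetrization argument; compare Zhivotovskiy and Hanneke (2018). We include its proof because our samples are not identically distributed.

**Lemma A.2.** *Let $Z_1,\dots,Z_n$ be independent, and let $\mathcal E$ be a family of sequences of sets $E=(E_1,\dots,E_n)$. Suppose that, for any points $z_i,z_i'$, the vector $(\mathbf 1[z_i\in E_i],\mathbf 1[z_i'\in E_i])_{i\le n}$ takes at most $\Pi$ values as $E$ varies. Put $X_E=\sum_i\mathbf 1[Z_i\in E_i]$. Each of the inequalities*
$$\mathbb EX_E\le3X_E+2\ln(\Pi/\delta),\qquad X_E\le3\,\mathbb EX_E+2\ln(\Pi/\delta)$$
*holds simultaneously for all $E\in\mathcal E$ with probability at least $1-\delta$.*

*Proof.* Let $X_E'$ be computed from an independent copy $(Z_i')$. Exchange each pair $Z_i,Z_i'$ independently with probability $1/2$, which preserves the joint law.

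Condition on the pairs and fix $E$. The expectation of $\exp((X_E'-3X_E)/2)$ over the exchanges is a product. Each factor is $1$, $e^{-1}$, or $(e^{1/2}+e^{-3/2})/2<1$. Summing over patterns gives
$$\mathbb E\sup_E\exp\big((X_E'-3X_E)/2\big)\le\Pi.$$
Apply Jensen's inequality to either sample, and then Markov's inequality. ∎

A *certificate* of size $\ell+1$ consists of distinct regular time stamps $0=s_0,s_1,\dots,s_\ell$ and models $g_0,\dots,g_\ell$. We require that successive tasks are close, and that
$$\hat{\mathcal D}_0(yg_0\le\rho)\le\tau,\qquad \hat{\mathcal D}_{s_i}(B(g_{i-1},g_i))\le\tau\quad(1\le i\le\ell).$$
By Lemma A.1, every certificate satisfies
$$\bar\epsilon_{s_\ell}(g_\ell)\le\bar\epsilon_0(g_0)+\sum_{i=1}^{\ell}\mathcal D_{s_i}(B(g_{i-1},g_i)). \tag{3}$$

**Lemma A.3.** *Fix $L$ and $K$. With probability at least $1-\delta/2$, every certificate of size at most $L$ with at most $K$ distinct models satisfies*
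$$\bar\epsilon_{s_\ell}(g_\ell)\le3L\tau+\frac2m\Big[L\ln\big((N+1)K+1\big)+3Kd\ln\big(2m(N+1)+1\big)+\ln\frac2\delta\Big].$$

*Proof.* Consider all sequences of at most $L$ distinct regular stamps starting at $0$, equipped with at most $K$ distinct models. Assign to each example at time $s_i$ the corresponding event on the right of (3). Assign the empty set to all other examples. This defines a family $\mathcal E$ that does not depend on the data.

There are at most $((N+1)K+1)^L$ ways to choose the stamps and their model indices. On a double sample, the events depend on each model only through the sets $\{f>\rho\}$, $\{f>0\}$ and $\{f<-\rho\}$. Sauer's lemma therefore gives
$$\Pi\le((N+1)K+1)^L\,(2m(N+1)+1)^{3Kd}.$$
For a certificate, $X_E\le mL\tau$, and $\mathbb EX_E/m$ is the right side of (3). Apply Lemma A.2. ∎

**Lemma A.4.** *Under conditions 1 and 2 of Definition 3.1, any $\tau$-consistent assignment with at most $K$ distinct models contains a certificate of size at most $\min\{2MK,N+1\}$ that ends at $(N,f_N)$.*

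*Proof.* Both $I$ and $I'$ contain a strict majority of every window. Hence $I\cap I'$ meets every window, and its successive elements are at most $W$ apart. It also contains $0$ and $N$.

Give $t\in I\cap I'$ the *type* (group of $t$, $f_t$). Starting from $0$, repeat the following step until reaching $N$. If a later element of $I\cap I'$ has the current type, jump to the last such element. Otherwise move to the next element of $I\cap I'$. Each of the at most $MK$ types is visited at most twice.

A move to the next element is a valid link, by condition 1 and (1). A jump from $i$ to $j$ joins close tasks, by condition 2, and has $f_i=f_j$. Let $i'$ be the predecessor of $j$ in $I\cap I'$. Then
$$B(f_i,f_j)=\{|f_j|\le\rho\}\subseteq B(f_{i'},f_j),$$
so (1) bounds its empirical mass by $\tau$. ∎

**Proof of Theorem 4.1.** We may assume $K\le N+1$. Consider the assignment on $I$ given by condition 3. By Lemma A.1, each event in (1) has probability at most $2\alpha$.

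If $X$ is binomial with $m$ trials and success probability at most $2\alpha$, then
$$\Pr(X>4\alpha m+u)\le\exp\big(2(e-1)\alpha m-4\alpha m-u\big)\le e^{-u}.$$
There are at most $(N+1)^2$ constraints. Thus this assignment is $\tau$-consistent with probability at least $1-\delta/2$.

On that event, the selected assignment has at most $K$ distinct models. Apply Lemma A.4, and then Lemma A.3 with $L=2P$. ∎

**Proof of Corollary 4.3.** For (a), run the walk of Lemma A.4 on $I$, using groups as types. It gives a chain of at most $2M$ tasks in which successive tasks are close. Apply Theorem 4.1 to this chain with $W=1$. For (b), apply Theorem 4.1 to the given chain, which needs at most $D+1$ models.

For (c), the common model $f$ satisfies $\mathcal D_j(B(f,f))\le\alpha$ for every $j$. The constant assignment is therefore consistent with probability at least $1-\delta/2$. The selected assignment is then also constant, so every simple chain of close tasks from the source is a certificate for it. Lemma A.3 does not require increasing stamps. Apply it with all stamps regular, $K=1$ and $L=D+1$. ∎

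### B. Proof of the lower bound

By rescaling the inputs, we may take $\rho=1/4$.

#### B.1. Configurations and moves

All our tasks have the form $(x,y)=(yz,y)$, where $y$ is a uniform sign and $z$ is independent of $y$. Thus $y\langle\theta,x\rangle=\langle\theta,z\rangle$, and an unlabeled example reveals $z$ only up to sign.

Each *cell* $i$ owns two coordinates, with basis vectors $e_i,e_i'$. A *configuration* gives each cell a mass and a sign $\sigma_i$, and places that mass of $z$ at $\sigma_ie_i$.

A *move* from signs $\sigma$ to signs $\sigma'$ divides the mass into *parcels*. Each parcel has an origin cell $i$ and a destination cell $j$, possibly equal. All parcels travel simultaneously along
$$\sigma_ie_i\ \longrightarrow\ \sigma_j'e_j'\ \longrightarrow\ \sigma_j'e_j,$$
using eight equal steps on each straight segment. A move takes 16 time stamps, and has two properties.

**(M1)** Successive tasks are close, because each segment has length 2. Two models fit the entire move with $y\langle\theta,x\rangle=1$. They are $\theta=(\sigma,\sigma')$ on the first segment and $\theta=(\sigma',\sigma')$ on the second.

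**(M2)** Call $\xi=\sigma_i\sigma_j'$ the *twist* of the parcel. An unlabeled example from this parcel is $\pm((1-s)e_i+s\xi e_j')$ on the first segment and $\pm((1-s)e_j'+se_j)$ on the second. Here $s$ is the fraction of the segment completed, and the outer sign is uniform. The signs therefore affect the data only through the twists of parcels sampled on the first segment.

#### B.2. A counter divided between two worlds

Fix integers $a\ge0$ and $Q\ge1$, and put $R=Q4^a$. Choose a mass $\eta\le1/(2R)$ and an integer $r\ge3$ with $2^r\ge2R$.

There are $2a+3$ cells: an input cell $*$, counter cells $0,\dots,2a-1$, and reservoirs $U,Z$. For $0\le t\le R$, write
$$t=q4^a+\sum_{i<2a}c_i2^i,\qquad c_i\in\{0,1\}.$$
After $t$ rounds, the two worlds have the following configurations.

| Cell | Mass | Sign in world 1 | Sign in world 2 |
|---|---|---|---|
| $*$ | $\eta$ | $+1$ | $+1$ |
| $0\le i<a$ | $2^i\eta$ | $(-1)^{c_i}$ | $+1$ |
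| $a\le i<2a$ | $2^i\eta$ | $+1$ | $(-1)^{c_i}$ |
| $Z$ | $q4^a\eta$ | $+1$ | $-1$ |
| $U$ | the remainder | $+1$ | $+1$ |

The remainder is nonnegative, since $(Q+1)4^a\eta\le2R\eta\le1$. Call a cell *discrepant* if its signs differ between the worlds. The discrepant mass is exactly $t\eta$. In particular, the labeled source, which is the configuration at $t=0$, is the same in both worlds.

The round from $t$ to $t+1$ has two parts.

**Hidden flip.** Perform $r$ moves in which all mass returns to its own cell and only the sign of $*$ may change. Choose the $r$ twists of $*$ uniformly, subject to their product being $+1$ in world 1 and $-1$ in world 2. These choices are independent across rounds. Afterward, $*$ is discrepant.

**Carry.** Let $j$ be the smallest index with $c_j=0$, and put $j=2a$ if there is none. The cells in $S=\{*,0,\dots,j-1\}$ are all discrepant, and have total mass $2^j\eta$. Perform one move.

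- If $j<2a$, send all the mass of $S$ to cell $j$, and use the former mass of cell $j$ to refill $S$.
- If $j=2a$, send all the mass of $S$ to $Z$, and refill $S$ from $U$.

All other mass returns to its own cell. The final signs are those of the table for $t+1$.

In a carry, a parcel's origin is discrepant exactly when its destination is. Hence **every twist of a carry is the same in the two worlds**.

After round $R$, repeat the last task until time $N$.

#### B.3. The worlds are hard to distinguish

Suppose first that $\eta\le1/(16m)$. The parcels and their masses are the same in both worlds, so we may use the same parcel choices when sampling from them.

During the first segment of one move of a hidden flip, the input parcel is sampled with probability at most $8m\eta\le1/2$. These events are independent across moves. With probability at least $1-R2^{-r}\ge1/2$, every hidden flip therefore has an unobserved twist.

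Any proper subset of the $r$ twists of a flip is uniform in both worlds. By (M2), the conditional laws of the data agree on this event. Their total variation distance is thus at most $1/2$.

The two targets have the same input distribution, and have opposite labels on mass $R\eta$. The errors of any classifier on that mass sum to $R\eta$ over the two worlds. Under a uniformly chosen world, every learner therefore satisfies
$$\mathbb E\,\epsilon_N(\hat h)\ge R\eta/4. \tag{4}$$

Suppose instead that $\eta\le\alpha$. Replace each hidden flip by eight steps in which the input mass moves from $e_*$ to the origin, and then to $e_*$ in world 1 or $-e_*$ in world 2. Keep all other mass fixed. One model fits these tasks with margin error at most $\eta\le\alpha$. The input distributions now agree at every time stamp, so (4) holds again.

#### B.4. Each world has few states

For part (b), prepend the same four moves in both worlds. Go from the source to the target of world 1 and back, then to the target of world 2 and back. These moves carry no information about the world, so (4) is unchanged. The chain $0,1,\dots,15,N$ in world 1, or $0,33,\dots,47,N$ in world 2, consists of 16 close pairs.

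Fix a world and any outcome of the random twists. Its *stored bits* are the low $a$ bits in world 1 and the high $a$ bits in world 2.

- A move of a hidden flip is determined by $q$, the stored bits, and the initial and final signs of $*$.
- A carry is determined by $q$, the stored bits, and $j$. In world 1 the stored value increases by one modulo $2^a$. In world 2 it does so exactly when $j\ge a$.

There are therefore at most $(2a+5)Q2^a+4$ distinct moves. The sign pairs $(\sigma,\sigma')$ do not depend on $q$, and depend on $j$ only through whether $j\ge a$. There are at most $6\cdot2^a+4$ such pairs.

By (M1), the construction uses at most
$$32(2a+5)Q2^a\ \text{distinct tasks},\qquad 20\cdot2^a\ \text{models},\qquad 32(r+1)R\ \text{time stamps}. \tag{5}$$
These bounds also hold for the version that passes through the origin. We take groups to consist of identical tasks.

Now set $r=\lceil\log_2N\rceil+1$ and $\kappa=2\log_2K+5$, and define
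$$u=\frac K{32\kappa},\qquad v=\frac M{32\kappa},\qquad w=\frac N{32(r+1)}.$$
For sufficiently large $K_0$, we have $v\ge u\ge1$ and $w\ge1$. Let $2^a$ be the largest power of two not exceeding $\min\{u,\sqrt w\}$, and let
$$Q=\left\lfloor\min\{v/2^a,\ w/4^a\}\right\rfloor\ge1.$$
The three quantities in (5) are then at most $M$, $K$ and $N$, respectively. The construction uses $4a+6\le d$ coordinates. Every realization is thus $(M,K,\alpha)$-recurring.

Moreover,
$$R\ge\tfrac12\min\{v2^a,w\}\ge\tfrac14\min\{uv,w\}\ge cP_-.$$
The middle inequality uses $v\sqrt w\ge w$ in the case $\sqrt w\le u$.

Finally, choose
$$\eta=\min\left\{\frac1{2R},\ \max\Big\{\alpha,\frac1{16m}\Big\}\right\}.$$
One of the two cases of B.3 applies, and (4) gives $c\min\{1,P_-(\alpha+1/m)\}$. This proves part (b) and the first term of part (a).

#### B.5. The dimension term

Take $a=0$, $r=\lceil\log_2K\rceil+1$ and $R=Q=\lfloor K/(32(r+1))\rfloor\ge1$. Omit the four initial moves.

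Run $J=\lfloor d/6\rfloor$ copies of the construction simultaneously, in disjoint coordinates. Each copy has total mass $1/J$ and input mass
$$\eta=\min\{1/(2RJ),\ 1/(16m)\}.$$
Choose the worlds and twists independently across copies.

There are at most $16(r+1)R+1\le K$ tasks before padding, and each is fitted perfectly by a model. Since $K\le M\le N$, every realization is admissible.

Condition on the worlds and twists of all copies but one. The argument of B.3 shows that the expected error on the cell $Z$ of the remaining copy is at least $R\eta/4$. Summing over copies gives
$$\mathfrak R\ge JR\eta/4\ge c\min\left\{1,\frac{Kd}{m\log K}\right\}.$$
Taking the larger of the two lower bounds proves part (a).

#### B.6. Euclidean geometry

Let $h=\lceil\sqrt{4\log_2K+6}\rceil$. The models of B.4 have Euclidean norm at most $h$. Divide them by $h$, rescale the problem so that $\rho=1/(4h)$, and subdivide every step into $h$ steps.

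The number of models is unchanged. The bounds on the number of distinct tasks, the number of time stamps, and the probability of sampling a parcel each grow by a factor $h$.

Repeat B.4 with $u/h,v/h,w/h$ in place of $u,v,w$, and with $1/(16hm)$ in place of $1/(16m)$, enlarging $K_0$ if necessary. The total loss is at most $h^3=O(\log^{3/2}K)$. This proves part (c). ∎

### C. Proof of Theorem 5.1

Regard the hidden labels as part of the samples. Consider all events determined by $y$ and by comparisons of two models with $0,\pm\rho,\dots,\pm4\rho$. By Sauer's lemma, they have at most $C(2m+1)^{Cd}$ patterns on $2m$ points. Lemma A.2 and a union bound show that, with probability at least $1-\delta$,
$$\mathcal D_t(E)\le3\hat{\mathcal D}_t(E)+\zeta,\qquad \hat{\mathcal D}_t(E)\le3\mathcal D_t(E)+\zeta \tag{6}$$
for all these events and all $t$. Assume (6). Throughout the algorithm, $\tau\ge7(\alpha+\zeta)$.

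We prove the following invariant.

> After a rebuild, $|\mathcal G|\le M$. Every group seen so far has a model $g\in\mathcal G$ with $\bar\epsilon_t(g)\le\tau/7$ for all $t$ in that group, including future time stamps.

**Consequences of the invariant.** Suppose that no new group has appeared since the last rebuild. Assign to each task the model of its group. By Lemma A.1 and (6), every frequency in (1) is at most $6\tau/7+\zeta\le\tau$. The search therefore succeeds. In particular, it succeeds immediately after a rebuild, and there are at most $M$ rebuilds.

Next, consider any consistent assignment from $\mathcal G$. Apply Lemma A.4 to each prefix, followed by (3) and (6). This gives
$$\bar\epsilon_t(f_t)\le2M^2(3\tau+\zeta)\le8M^2\tau. \tag{7}$$
By (7) and (2), every pseudo-labeling rule supplied to the next rebuild has error at most $b=8M^2\tau$ on its task. This also holds at the first rebuild, which uses true labels. Note that $\alpha,\zeta\le b$.

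**At most one model is added per group.** Suppose that $g$ is added at time $t$. Let $f^*$ satisfy $\mathcal D_t(yf^*\le4\rho)\le\alpha$. Then $\mathcal D_t(\tilde yf^*\le4\rho)\le2b$, so the empirical frequency of this event is at most $7b$.

The hinge loss is at most 2 on this event and vanishes elsewhere. Hence $g$ has average hinge loss at most $15b$, which implies $\hat{\mathcal D}_t(\tilde yg\le3\rho)\le15b/\rho$. By (6) and the accuracy of the pseudo-labels,
$$\mathcal D_t(yg\le3\rho)\le47b/\rho.$$

For any $t'$ in the same group, (2) gives $\mathcal D_{t'}(yg\le2\rho)\le47b/\rho$. If sample $t'$ is part of this rebuild, it follows that $\mathcal D_{t'}(\tilde yg\le2\rho)\le48b/\rho$. By (6), the empirical frequency is at most $145b/\rho$. Thus $g$ passes at $t'$, and no second model is added for this group.

**Every group seen has an accurate model.** At each processed time $t$, some $g\in\mathcal G$ passes. By (6) and the accuracy of the pseudo-labels, $\mathcal D_t(yg\le2\rho)\le437b/\rho$. By (2), $\bar\epsilon_{t'}(g)\le437b/\rho$ throughout the group of $t$. This is less than one seventh of the new tolerance $3100b/\rho$, which proves the invariant.

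Each rebuild multiplies $\tau$ by $24800M^2/\rho$. There are at most $M$ rebuilds, so (7) gives the stated error bound.

The dictionary never has more than $N+1$ members, so each search takes polynomial time. Each fitting step minimizes a 1-Lipschitz convex function over the unit ball to accuracy $b\ge1/m$. Projected subgradient descent does this in polynomial time. ∎
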